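# FKP: A Fisher–Kullback Potential for Locating the Critical Class Imbalance in Sparse Node Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sparse two-class block model with mean degree $d$ and edge correlation $\lambda$, efficient algorithms classify nodes better than chance when $d\lambda^2>1$. For balanced classes, nothing succeeds below this Kesten–Stigum threshold. The same has been predicted up to an imbalance ratio of $2+\sqrt3$, but existing proofs need nearly equal classes or large degree. We prove the prediction for homophilous graphs at **every degree**: the Kesten–Stigum threshold is the information-theoretic threshold **if and only if the imbalance ratio is at most $2+\sqrt3$**. The proof uses the *Fisher–Kullback potential* (FKP), the maximum of two Fisher informations and two Kullback–Leibler divergences. It is subadditive over independent evidence and contracts by $\lambda^2$ along an edge. We also obtain an information bound on arbitrary trees, the first-order optimal accuracy with few labels, and an explicit part of the heterophilous regime.

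## I. Introduction

Node classification infers hidden classes from the edges of a network, and those classes often differ in size. The sparse stochastic block model is the standard setting for asking when the edges carry usable information. When all classes have the same expected degree, that information must be collected over long distances.

Linear propagation does this when $d\lambda^2>1$, the Kesten–Stigum (KS) condition [1], [2]. For two balanced classes the condition is also necessary [3]. For a sufficiently rare minority it is not, and exhaustive search succeeds at lower signal [4].

The boundary between these behaviours is expected at the minority fraction

$$q=\frac{3-\sqrt3}{6}\approx0.2113,\qquad \frac{1-q}{q}=2+\sqrt3 .$$

This value appears in the large-degree limit [5], and a cavity expansion predicts it at finite degree [6]. However, an expansion only describes weak evidence. At small degree a single neighbour can be highly informative, so a proof needs an inequality that holds for evidence of any strength.

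We give such an inequality. The $\chi^2$-information contracts correctly along edges, but under imbalance it can be superadditive. Kullback–Leibler divergences are additive, but they need not contract correctly. We show that their maximum has both properties, all the way to $q$.

The contributions are as follows.

- We prove that the FKP is subadditive for all binary experiments (Theorem 1). This gives non-reconstruction on trees, including Galton–Watson trees at criticality (Theorem 2).
- For $\lambda>0$ and minority fraction $\pi\ge q$, we show that no classifier beats chance when $d\lambda^2\le1$, even with a vanishing fraction of labels (Theorem 3).
- For $\pi<q$ and either sign of $\lambda$, we show that recovery is possible strictly below the KS threshold (Theorem 4).

Section II discusses earlier work and Section III sets up the problem. Section IV defines the potential, and Section V contains the proofs. Section VI compares the results with previous guarantees, and Section VII concludes.

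## II. Related Work

### A. Block Models with Unequal Classes

Abbe and Sandon [2] proved that weak recovery is possible in polynomial time whenever $d\lambda^2>1$, for any class sizes. Mossel, Neeman and Sly [3] proved impossibility for $d\lambda^2\le1$ with two equal classes. Neeman and Netrapalli [4] went below the threshold for very unequal classes. Caltagirone, Lelarge and Miolane [5] studied the transition at $q$ for large degree. Ricci-Tersenghi, Semerjian and Zdeborová [6] gave the finite-degree prediction.

### B. Reconstruction on Trees

The KS bound is tight for symmetric binary channels [7], [8], and is not tight for strongly asymmetric ones [9]. Borgs, Chayes, Mossel and Roch [10] proved tightness for channels sufficiently close to symmetric. The closest result to ours is by Liu and Ning [11], who use Sly's moment method [12] on regular trees. They prove non-tightness for $\pi<q$, and tightness for $\pi>q$ when the degree is sufficiently large. For three symmetric classes, the large-degree result of [13] was recently extended to all degrees [14].

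### C. Information Potentials

Pairing subadditivity with edge contraction goes back to Evans, Kenyon, Peres and Schulman [8]. Formentin and Külske [15] applied this scheme with the symmetrised Kullback–Leibler divergence. The integral formula (2) below is known; see [16].

These results leave three gaps: (1) tightness at small degree is known only near symmetry; (2) the boundary value $\pi=q$ is not covered at finite degree; and (3) reconstruction on a tree does not by itself give recovery in the graph. We close all three for $\lambda>0$.

## III. Preliminaries and Problem Formulation

### A. Graph Model

The labels $\sigma_1,\dots,\sigma_n$ are independent Bernoulli$(\pi)$ variables, with $0<\pi\le1/2$. Put

$$\xi_v=\frac{\sigma_v-\pi}{\sqrt{\pi(1-\pi)}},\qquad \gamma=\frac{1-2\pi}{\sqrt{\pi(1-\pi)}},\qquad b=\sqrt{\frac{1-\pi}{\pi}} .$$

Then $\xi_v^2=1+\gamma\xi_v$ and $|\xi_v|\le b$. Also, $\gamma^2>2$ exactly when $\pi<q$.

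Given the labels, each pair $uv$ is independently an edge of $G$ with probability $\frac dn(1+\lambda\xi_u\xi_v)$. We assume throughout that $\lambda\ne0$ and $-\pi/(1-\pi)<\lambda<1$. This covers every informative two-class model with positive connection rates and equal expected degrees. Each label is revealed independently with probability $\varepsilon$, and $L$ denotes the revealed data.

In the associated *broadcast process* on a rooted tree, the root label is Bernoulli$(\pi)$. Each child of a node with label $a$ independently receives label 1 with probability $f(a)$, where

$$f(t)=\lambda t+(1-\lambda)\pi .$$

Our assumptions give $f([0,1])\subset(0,1)$. We use the standard local limit [3], [17]: the labelled neighbourhoods of fixed radius around two fixed vertices converge in total variation to independent broadcast processes on Poisson$(d)$ Galton–Watson trees.

### B. Problem Definition

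The balanced accuracy $\mathrm{bAcc}$ of a possibly randomised classifier is the average of its empirical recalls on the two classes. *Weak recovery* is possible if some classifier has $\liminf_n\mathbb E|\mathrm{bAcc}-\frac12|>0$. It is impossible if this expectation tends to zero for every classifier. We also use

$$R_n(d,\varepsilon)=\mathbb E\big(\mathbb E[\xi_1\mid G,L]\big)^2,\qquad \rho_n(d,\varepsilon)=\mathbb E\big(\mathbb E[\xi_1\xi_2\mid G,L]\big)^2 .$$

On a tree, the *information* of an observation is $\mathbb EX^2$, where $X$ is the posterior mean of $\xi_{\rm root}$. The tree itself is always observed. *Non-reconstruction* means that the information of the labels at depth $h$ tends to zero as $h\to\infty$.

We call $(\pi,\lambda)$ *admissible* if one of the following holds:

- **(A)** $(1-2\pi)\dfrac{1-\lambda}{1-|\lambda|}\le\dfrac1{\sqrt3}$;
- **(B)** $\lambda<0$ and $\pi\ge1/3$.

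For $\lambda>0$, admissibility is exactly the condition $\pi\ge q$.

### C. Notation

**Table I. Main symbols**

| Symbol | Meaning |
|---|---|
| $\mathcal E=(P_0,P_1)$ | Binary experiment: the laws of an observation under the two labels |
| $\mathcal E_1\otimes\mathcal E_2$ | Two conditionally independent observations of one label |
| $M\mathcal E$ | An experiment on a child, viewed as an experiment on its parent |
| $x_h^-$ | Information of the revealed labels up to depth $h$ in the Poisson tree |
| $x_h^+$ | The same, with all labels at depth $h$ also given |
| $C_M$ | $\max_{t\in[0,1]}1/\big(f(t)(1-f(t))\big)$ |

The sequence $x_h^-$ is nondecreasing. By the Markov property, $x_h^+$ is nonincreasing.

## IV. The Proposed Potential: FKP

### A. Fisher Components

Let $p_0,p_1$ be the densities of an experiment, and let $p_t=(1-t)p_0+tp_1$. The Fisher information for the mixing weight is

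$$J(t)=\int\frac{(p_1-p_0)^2}{p_t},\qquad 0<t<1 .$$

This function is convex. It is strictly convex if the experiment is *nontrivial*, meaning $P_0\neq P_1$. Computing the variance of the posterior gives

$$t(1-t)J(t)=1-\int\frac{p_0p_1}{p_t}\le1,\qquad \mathbb EX^2=\pi(1-\pi)J(\pi).\tag{1}$$

### B. Kullback Components

Since $\int_0^1t(p_1-p_0)^2p_t^{-1}\,dt=p_0\log(p_0/p_1)+p_1-p_0$, we have

$$D_0:=\int_0^12tJ(t)\,dt=2\,\mathrm{KL}(P_0\|P_1),\qquad D_1:=\int_0^12(1-t)J(t)\,dt=2\,\mathrm{KL}(P_1\|P_0).\tag{2}$$

Both are additive under $\otimes$.

### C. Fusion of the Components

The Fisher–Kullback potential is

$$\Phi(\mathcal E)=\max\{J(q),\ J(1-q),\ D_0,\ D_1\}.$$

Each component is the average of $J$ against a probability measure. The potential is unchanged when $P_0$ and $P_1$ are exchanged. By convexity, $J\le\Phi$ on $[q,1-q]$.

Two operations act simply on $J$.

1. *Mixing.* Suppose an experiment is chosen independently of the label, and the choice is observed. Then $J$ is averaged, so $\Phi$ is convex under mixing.
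2. *Crossing an edge.* The experiment $M\mathcal E$ has densities $p_{f(0)}$ and $p_{f(1)}$. Hence

$$J_{M\mathcal E}(t)=\lambda^2J_{\mathcal E}(f(t))\le C_M\lambda^2 .\tag{3}$$

## V. Theoretical Analysis

### A. Merging Independent Evidence

In this subsection, expectations are taken under the density $p_q$. Note that $q(1-q)=1/6$. Define

$$Z=\frac{p_1-p_0}{\sqrt{12}\,p_q},\qquad c(t)=\sqrt{12}\,(t-q)=1+\sqrt3\,(2t-1).$$

Then $\mathbb EZ=0$ and $p_t/p_q=1+c(t)Z$. Therefore $Z\in[-\alpha,\beta]$, where

$$\alpha=\frac{\sqrt3-1}2,\qquad\beta=\frac{\sqrt3+1}2 .$$

On this interval set

$$v(z)=1+2z-2z^2=2(z+\alpha)(\beta-z),\qquad r(z)=\sqrt{1+2z^2},\qquad \varphi(z)=\int_0^1\frac{2t\,dt}{1+c(t)z}.$$

Thus $v(Z)=p_0p_1/p_q^2$, $J(q)=12\,\mathbb EZ^2$ and $D_0=12\,\mathbb E[Z^2\varphi(Z)]$. Let $c_1=1+1/\sqrt3$.

**Lemma 1 (Scalar Inequalities).** *For every nonzero $z\in[-\alpha,\beta]$,*

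$$1-z<1+\frac{\varphi(z)-1}{c_1},\qquad 2(1-z)<1+\frac{v(z)}{r(z)}+\frac{4(\varphi(z)-1)}{c_1}.$$

*Proof.* Under the density $2t$, the first three moments of $2t-1$ are $\frac13,\frac13,\frac15$. The first three moments of $c(t)$ are therefore $c_1$, $2c_1$ and $2c_1\kappa$, where

$$\kappa=\frac{9+\sqrt3}5<\frac{13}6 .$$

Write $(1+cz)^{-1}=1-cz+c^2z^2/(1+cz)$. Apply Jensen's inequality to the last term, under the probability density proportional to $2t\,c(t)^2$. This gives

$$\frac{\varphi(z)-1}{c_1}\ge-z+\frac{2z^2}{1+\kappa z},\tag{4}$$

where $1+\kappa z>0$. The first claim follows.

For the second claim, use (4) and $1-1/r=2z^2/(r^2+r)$. The right side minus the left side is at least

$$2z^2\left[\frac4{1+\kappa z}-1-\frac{v}{r^2+r}\right].$$

If $z<0$, then $v\le1\le r$, so the bracket is at least $4-1-\frac12$.

If $z>0$, then $r\ge(1+4z)/3$, because $9r^2-(1+4z)^2=2(z-2)^2$. The bracket is then at least

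$$\frac{24}{6+13z}-\frac{7+10z}{4+4z+6z^2}=\frac{(2-z)(27-14z)}{(6+13z)(4+4z+6z^2)} .$$

This is positive because $z\le\beta<1.4$. ∎

**Theorem 1 (Subadditivity).** *For all binary experiments,*

$$\Phi(\mathcal E_1\otimes\mathcal E_2)\le\Phi(\mathcal E_1)+\Phi(\mathcal E_2).$$

*If both experiments are nontrivial and have finite potential, then $J(q)$ and $J(1-q)$ of the product are strictly smaller than the right side.*

*Proof.* We may assume that both experiments are nontrivial and have finite potential. The Kullback components are additive, and exchanging the labels exchanges the Fisher components. It therefore suffices to treat $J(q)$.

*Step 1: an exact merging formula.* Let $Z_1,Z_2$ be independent copies of the variables attached to the two experiments. Define

$$y_i=\mathbb EZ_i^2,\qquad A_i=\mathbb E[Z_i^2(1-Z_i)],\qquad S_i=\mathbb E\frac{Z_i^2v(Z_i)}{r(Z_i)},\qquad e_i=\Big(\frac{D_0(\mathcal E_i)}{12}-y_i\Big)_+ .$$

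Then $12(y_i+e_i)\le\Phi(\mathcal E_i)$. Let $y=J_{\mathcal E_1\otimes\mathcal E_2}(q)/12$.

The $q$-mixture of the product experiment has density $1+2Z_1Z_2$ with respect to the product of the two $q$-mixtures. By (1),

$$1-2y=\mathbb E\frac{v(Z_1)v(Z_2)}{1+2Z_1Z_2},$$

with $0/0=0$. Expand using $(1+s)^{-1}=1-s+s^2/(1+s)$. Since $\mathbb Ev(Z_i)=1-2y_i$ and $\mathbb E[Z_iv(Z_i)]=2A_i$, we obtain

$$y=y_1+y_2+4A_1A_2-2y_1y_2-2\,\mathbb E\frac{Z_1^2Z_2^2\,v(Z_1)v(Z_2)}{1+2Z_1Z_2}.\tag{5}$$

Cauchy–Schwarz gives $1+2Z_1Z_2\le r(Z_1)r(Z_2)$. Hence

$$y-y_1-y_2\le4A_1A_2-2y_1y_2-2S_1S_2 .\tag{6}$$

*Step 2: bounds on $A_i$.* Since $1-z\ge-\alpha$, we have $A_i\ge-\alpha y_i$. If either $A_i$ is nonpositive, then $4A_1A_2\le4\alpha^2y_1y_2<2y_1y_2$, and (6) finishes the proof. So assume that both are positive.

From $z(\beta-z)\le\beta^2/4$ we get $zv(z)\le(z+\alpha)\beta^2/2$. Taking expectations and using $\alpha\beta=1/2$ yields

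$$A_i\le\beta/8 .\tag{7}$$

Put $\tilde S_i=\min(S_i,y_i)$ and $H_i=(y_i+\tilde S_i)/2$. Multiply the inequalities of Lemma 1 by $z^2$ and take expectations. This gives $A_i<y_i+e_i/c_1$ and $2A_i<y_i+S_i+4e_i/c_1$. Together they imply

$$A_i<H_i+2e_i/c_1 .\tag{8}$$

*Step 3: paying for the excess.* Since $(y_1-\tilde S_1)(y_2-\tilde S_2)\ge0$,

$$4H_1H_2\le2y_1y_2+2\tilde S_1\tilde S_2\le2y_1y_2+2S_1S_2 .$$

Let $A_i^\circ=\min(A_i,H_i)$. By (6), (7) and (8),

$$y-y_1-y_2\le4(A_1A_2-A_1^\circ A_2^\circ)\le4\cdot\frac\beta8\cdot\frac{2(e_1+e_2)}{c_1}=\frac{\sqrt3}2(e_1+e_2).$$

If $e_1+e_2>0$, this is strictly less than $e_1+e_2$. If $e_1=e_2=0$, then (8) gives $A_i<H_i$, so the right side of (6) is negative. In both cases $12y<\Phi(\mathcal E_1)+\Phi(\mathcal E_2)$. ∎

### B. Contraction Along an Edge

Under (A), put $\Lambda=\Phi$. If only (B) holds, put

$$\Lambda=(3\pi-1)D_0+(2-3\pi)D_1=\int_0^1J(t)w(t)\,dt .$$

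Here $w$ is a nonincreasing linear probability density with mean $\pi$. In both cases $\Lambda$ is subadditive and convex under mixing. Convexity of $J$ gives $\Lambda\ge J(\pi)$, so by (1) the information of an experiment is at most $\Lambda/4$. By (3), $\Lambda(M\mathcal E)\le C_M\lambda^2$ for every $\mathcal E$.

**Lemma 2 (Edge Contraction).** *For admissible parameters, $\Lambda(M\mathcal E)\le\lambda^2\Lambda(\mathcal E)$. Suppose also that $0<\Lambda(\mathcal E)<\infty$. Under (A), both Kullback components of $M\mathcal E$ are strictly below $\lambda^2\Lambda(\mathcal E)$. If only (B) holds, the inequality itself is strict.*

*Proof.* Assume (A), and define $\pi'$ by $1-2\pi'=(1-2\pi)(1-\lambda)/(1-|\lambda|)$. Then $\pi'\in[q,1-q]$.

If $\lambda<0$, exchange the two labels of the parent. This preserves $\Phi(M\mathcal E)$ and replaces $f(t)$ by $f(1-t)$. For either sign of $\lambda$, the edge map is now $t\mapsto|\lambda|t+(1-|\lambda|)\pi'$. By convexity,

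$$J\big(|\lambda|t+(1-|\lambda|)\pi'\big)\le|\lambda|J(t)+(1-|\lambda|)\Phi(\mathcal E).$$

For a nontrivial experiment this is strict whenever $t\ne\pi'$. Average against each of the four measures defining $\Phi$ and use (3).

Now assume that only (B) holds. Let $\tilde w$ be the density of the image of $w$ under $f$. It has mean $\pi$ and is nondecreasing on its support $f([0,1])\subset(0,1)$. Hence $\{\tilde w>w\}$ is an interval with endpoints $t_1<t_2$. Let $\ell$ be the affine function that agrees with $J$ at these endpoints. Then $(J-\ell)(w-\tilde w)\ge0$ and $\int\ell\,(w-\tilde w)=0$. Thus $\int J\tilde w\le\int Jw$. The inequality is strict if $J$ is strictly convex and $\int Jw<\infty$. ∎

### C. Reconstruction Analysis on Trees

**Theorem 2 (Non-Reconstruction at Every Degree).** *Let $(\pi,\lambda)$ be admissible.*

1. *On any rooted tree, the labels of a finite set $W$ of non-root nodes have information at most $\frac{C_M}4\sum_{u\in W}\lambda^{2\,\mathrm{depth}(u)}$.*
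2. *On any Galton–Watson tree with mean offspring $d$, non-reconstruction holds if $d\lambda^2\le1$. This includes regular and Poisson trees.*

*Proof.* For part 1, the Markov property lets us discard nodes of $W$ that have an ancestor in $W$. Each remaining node gives its parent an experiment with $\Lambda\le C_M\lambda^2$. Work towards the root, using subadditivity at nodes and Lemma 2 on edges.

For part 2, observe the whole tree and all labels at depth at least $h$. These observations decrease with $h$. By backward martingale convergence, the posteriors converge to the posterior of a tail experiment $\mathcal E$. We must show that $\mathcal E$ is trivial.

Bayes' rule expresses the root posterior as a function of the children's subtree posteriors. This function is continuous because $f([0,1])\subset(0,1)$. Passing to the limit, $\mathcal E$ has the same posterior law, and hence the same $J$, as the mixture of $(M\mathcal E)^{\otimes N}$ over the offspring number $N$. In particular $\Lambda(\mathcal E)\le dC_M\lambda^2<\infty$, and

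$$\Lambda(\mathcal E)\le d\,\Lambda(M\mathcal E)\le d\lambda^2\Lambda(\mathcal E).$$

Suppose $\mathcal E$ is nontrivial. This is a contradiction if $d\lambda^2<1$. By Lemma 2, it is also a contradiction if only (B) holds.

It remains to treat (A) with $d\lambda^2=1$. Additivity and Lemma 2 give $D_j(\mathcal E)=d\,D_j(M\mathcal E)<\Phi(\mathcal E)$ for $j=0,1$. Since $d>1$, we have $\mathbb P(N\ge2)>0$. The strict part of Theorem 1 then gives, for $t\in\{q,1-q\}$,

$$J_{\mathcal E}(t)<d\,\Phi(M\mathcal E)\le\Phi(\mathcal E).$$

All four components are below their maximum, which is impossible. ∎

### D. Weak Signals and Transfer to the Graph

The next lemma is a moment expansion of the kind used in [6], [11] and [12].

**Lemma 3 (Weak-Signal Expansion).** *Let $d\le\lambda^{-2}$. Suppose a node has Poisson$(d)$ children, each observed through an experiment whose posterior mean $X$ has $\mathbb EX^2=x$ and $\mathbb EX^4=z$. The posterior mean $X'$ of the parent satisfies*

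$$\mathbb EX'^2=d\lambda^2x+O(x^2),\qquad \mathbb EX'^4=d\lambda^4z+O(x^2),$$

$$\mathbb EX'^2=d\lambda^2x+\tfrac12(\gamma^2-2)(d\lambda^2x)^2+O(x^{3/2}z^{1/2}).$$

*The constants depend only on $\pi$ and $\lambda$.*

*Proof.* An observation with posterior mean $Y$ has likelihood $1+Y\xi$ relative to its marginal law. One child gives the parent the posterior mean $U=\lambda X$. Since $\xi^2=1+\gamma\xi$, merging $Y$ with $U$ produces a posterior mean with $k$th moment $\mathbb EF_k(Y,U)$, where

$$F_k(y,u)=\frac{(y+u+\gamma yu)^k}{(1+yu)^{k-1}}$$

and $Y,U$ are taken independent with their marginal laws. Both are centred. Positivity of the connection rates keeps $1+yu$ away from zero on the rectangle of possible values.

Taylor's formula in each variable gives

$$\mathbb EF_k(Y,U)=\mathbb EY^k+\mathbb EU^k+\mathbb E[Y^2U^2Q_k(Y,U)],$$

where $Q_k$ is bounded and Lipschitz. The value $Q_2(0,0)$ is the coefficient of $y^2u^2$ in $F_2$, which is $\gamma^2-2$.

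Let $x_{(j)}$ and $z_{(j)}$ be the second and fourth moments with $j$ children. As $x\le1$, induction gives $x_{(j)}\le C^jx$, and then

$$x_{(j)}=j\lambda^2x+O(C^jx^2),\qquad z_{(j)}=j\lambda^4z+O(C^jx^2).$$

Since $x^2\le z$, Cauchy–Schwarz bounds the third absolute moments by $C^j\sqrt{xz}$. The Lipschitz property of $Q_2$ now gives

$$x_{(j)}=j\lambda^2x+(\gamma^2-2)\binom j2\lambda^4x^2+O(C^jx^{3/2}z^{1/2}).$$

Average over $j\sim\mathrm{Poisson}(d)$. ∎

The transfer to the graph follows the method of [3].

**Lemma 4 (Tree–Graph Comparison).** *For fixed $d$, $\varepsilon$ and $h$,*

$$x_h^--o(1)\le R_n\le x_h^++o(1),\qquad (x_h^-)^2-o(1)\le\rho_n\le b^2x_h^++o(1).$$

*Weak recovery is impossible if $\rho_n\to0$, and possible if $\liminf\rho_n>0$.*

*Proof.* Let $T_v$ be the tree posterior mean computed from the revealed labels within distance $h$ of $v$. Set $T_v=0$ if this ball is not a tree. The local limit gives

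$$R_n\ge2\,\mathbb E[\xi_1T_1]-\mathbb ET_1^2\to x_h^-,\qquad \rho_n\ge2\,\mathbb E[\xi_1\xi_2T_1T_2]-\mathbb E[T_1^2T_2^2]\to(x_h^-)^2 .$$

For the upper bounds, let $V_0$ be the set of vertices at distance less than $h$ from vertex 1, and reveal every label outside $V_0$. With probability $1-o(1)$, the radius-$h$ ball is a tree, has at most $\log n$ vertices and omits vertex 2.

The posterior on $V_0$ is then the tree posterior, reweighted by the factors of the non-edges. Up to a term that does not depend on the labels in $V_0$, the logarithm of this weight is

$$-\frac{d\lambda}n\sum_{i\in V_0}\xi_i\sum_{j\notin V_0}\xi_j+O\Big(\frac{\log^2n}n\Big).$$

The sum over $j$ is $O_{\mathbb P}(\sqrt n)$. So the expression tends to zero in probability, uniformly over the labels in $V_0$. Revealing labels can only increase $R_n$ and $\rho_n$. Since $\xi_2$ is now known and $|\xi_2|\le b$, both upper bounds follow.

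Finally, encode a classifier by signs $s_v\in\{\pm1\}$, with $+1$ for class 1. Uniformly over classifiers,

$$\Gamma:=\frac1n\sum_vs_v\xi_v=4\sqrt{\pi(1-\pi)}\,\big(\mathrm{bAcc}-\tfrac12\big)+o_{\mathbb P}(1).$$

Conditioning on $(G,L)$ gives $\mathbb E\Gamma^2\le1/n+\sqrt{\rho_n}$. Conversely, draw $s_v$ with conditional mean $b^{-2}\,\mathbb E[\xi_1\xi_v\mid G,L]$. Then $b\,\mathbb E|\Gamma|\ge\mathbb E[\xi_1\Gamma]\ge(1-1/n)\rho_n/b^2$. ∎

### E. Guarantees on Both Sides of the Critical Imbalance

**Theorem 3 (Moderate Imbalance).** *Let $(\pi,\lambda)$ be admissible; in particular, this covers $\lambda>0$ and $\pi\ge q$.*

1. *If $d\lambda^2\le1$, weak recovery is impossible, even with any label rate $\varepsilon_n\to0$.*
2. *If $d\lambda^2<1$, then $\liminf_nR_n$ and $\limsup_nR_n$ both equal $\dfrac{\varepsilon}{1-d\lambda^2}+O(\varepsilon^2)$ as $\varepsilon\to0$.*

*Proof.* For fixed $h$, the probability that some label within depth $h$ is revealed tends to zero with $\varepsilon$. Thus $x_h^+$ is continuous at $\varepsilon=0$. Its value there tends to zero as $h\to\infty$, by Theorem 2. Since $\rho_n$ is nondecreasing in $\varepsilon$, Lemma 4 gives $\rho_n(d,\varepsilon_n)\to0$. This proves part 1.

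For part 2, let $\mathcal E_h$ be the experiment defining $x_h^+$, and put $a_h=\Lambda(M\mathcal E_h)\le C_M\lambda^2$. Condition on whether the root label is revealed. Convexity under mixing, subadditivity and Lemma 2 give

$$a_{h+1}\le\varepsilon C_M\lambda^2+d\lambda^2a_h,\qquad x_{h+1}^+\le\varepsilon+da_h/4 .$$

Hence the limits $x^-\le x^+$ of the two monotone sequences are $O(\varepsilon)$. By Lemma 3, each satisfies $x=\varepsilon+(1-\varepsilon)\big(d\lambda^2x+O(x^2)\big)$. Solve for $x$ and apply Lemma 4. ∎

For the converse, we show that very few labels trigger accurate local inference just below the threshold. The resulting gain in likelihood exceeds the entropy of those labels, so the graph alone must be informative. The link between weak recovery and divergence per vertex is developed in general in [18]; we derive the part we need.

**Theorem 4 (Severe Imbalance).** *Let $\pi<q$, with either sign of $\lambda$. There is $d'<\lambda^{-2}$ such that weak recovery without labels is possible for every $d\ge d'$.*

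*Proof.* Write $d_*=\lambda^{-2}$. All constants depend only on $\pi$ and $\lambda$.

*Step 1: few labels suffice.* Let $\eta>0$ be small, let $\varepsilon=\eta^{3/2}$, and let $d\in[(1-\eta)d_*,d_*]$. Write $x_h=x_h^-$, and let $z_h$ be the corresponding fourth moment. Then $z_0\le C\varepsilon$, and Lemma 3 gives

$$z_{h+1}\le C\varepsilon+\lambda^2z_h+Cx_h^2 .$$

Since $x_h$ is nondecreasing and $\lambda^2<1$, it follows that $z_h\le C'(\varepsilon+x_h^2)$. Put $k=(\gamma^2-2)/16>0$. Lemma 3 now gives, for a constant $K$,

$$x_{h+1}-x_h\ge\varepsilon-(\varepsilon+\eta)x_h+kx_h^2-Kx_h^{3/2}\varepsilon^{1/2}-Kx_h^{5/2}.$$

We bound two of the negative terms by

$$\eta x\le\frac k4x^2+\frac{\eta^2}k,\qquad Kx^{3/2}\varepsilon^{1/2}\le\frac k4x^2+\frac{K^2}kx\varepsilon .$$

Choose $x_*>0$, independent of $\eta$, with $K\sqrt{x_*}\le k/2$ and $x_*(1+K^2/k)\le1/2$. Whenever $x_h\le x_*$, and $\eta$ is small enough,

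$$x_{h+1}-x_h\ge\varepsilon/2-\eta^2/k\ge\varepsilon/4 .$$

So $x_h$ eventually exceeds $x_*$. By Lemma 4,

$$\liminf_n\rho_n(d,\eta^{3/2})\ge x_*^2\qquad\text{for all }d\in[(1-\eta)d_*,d_*].\tag{9}$$

*Step 2: divergence from a random graph.* Let $Q$ be the Erdős–Rényi law with edge probability $d_*/n$. For the block model of degree $d_*$, define

$$\mathcal F_n(\varepsilon)=\tfrac1n\,\mathrm{KL}(P_{G,L}\,\|\,Q\otimes P_L).$$

The set of revealed vertices is independent of the graph and its labels. The chain rule therefore gives

$$\mathcal F_n(\varepsilon)=\mathcal F_n(0)+\tfrac1nI(G;L)\le\mathcal F_n(0)+\varepsilon\log2 .\tag{10}$$

Put $\omega_{uv}=1+\lambda\xi_u\xi_v$. Let each edge $uv$ arrive at an independent time uniform on $[0,n/\omega_{uv}]$. The graph $G_s$ at time $s$ is then the block model of degree $s$. Given $G_s$, the past arrival times are uniform on $[0,s]$ and independent of the labels. The same holds under $Q$, with $\omega_{uv}=1$. Observing these times therefore changes neither the posteriors nor the divergence.

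An absent edge has observed intensity $\mathbb E[\omega_{uv}/(n-s\omega_{uv})\mid G_s,L]$, against $1/(n-s)$ under $Q$. For counting processes with intensities $\mu_e,\nu_e$ of bounded size and ratio, the divergence is

$$\mathbb E\int\sum_e\nu_e\,g(\mu_e/\nu_e-1)\,ds,\qquad g(y)=(1+y)\log(1+y)-y ;$$

see [19]. A given pair is absent with probability $1-O(1/n)$, so

$$\mathcal F_n(\varepsilon)=\frac12\int_0^{d_*}\mathbb E\,g\big(\lambda\,\mathbb E[\xi_1\xi_2\mid G_s,L]\big)\,ds+O(1/n).$$

On the relevant bounded range, $k_1y^2\le g(y)\le y^2$ for some $k_1>0$. Thus, up to $O(1/n)$,

$$\frac{k_1\lambda^2}2\int_0^{d_*}\rho_n(s,\varepsilon)\,ds\le\mathcal F_n(\varepsilon)\le\frac{\lambda^2}2\int_0^{d_*}\rho_n(s,\varepsilon)\,ds .\tag{11}$$

*Step 3: removing the labels.* By (9), (10), (11) and Fatou's lemma,

$$\liminf_n\mathcal F_n(0)\ge\tfrac12k_1x_*^2\,\eta-\eta^{3/2}\log2=:\delta .$$

Fix $\eta$ so small that $\delta>0$. We have $\rho_n(s,0)\le1$. This quantity is also nondecreasing in $s$, since a sparser graph can be obtained by deleting edges independently. For any $d'<d_*$, the upper bound in (11) gives

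$$2\delta\le\liminf_n\rho_n(d',0)+\lambda^2(d_*-d').$$

Choose $d'<d_*$ with $\lambda^2(d_*-d')\le\delta$. Then $\liminf_n\rho_n(d,0)\ge\delta$ for all $d\ge d'$, and Lemma 4 applies. ∎

Together with the algorithm of [2], these theorems settle the location of the critical imbalance for every $\lambda\in(0,1)$:

1. If $(1-\pi)/\pi\le2+\sqrt3$, weak recovery is possible exactly when $d\lambda^2>1$, and it is then possible in polynomial time.
2. If $(1-\pi)/\pi>2+\sqrt3$, weak recovery is possible strictly below that threshold.

## VI. Comparison and Evaluation

### A. Comparison with Previous Guarantees

**Table II. Two-class settings in which the KS bound is tight**

| Work | Minority fraction | Degree |
|---|---|---|
| [3], [7], [8] | $\pi=1/2$ | All |
| [10] | Sufficiently close to $1/2$ | All |
| [5], [11] | $\pi>q$ | Large |
| **This work, $\lambda>0$** | **$\pi\ge q$, which is optimal** | **All** |
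| **This work, $\lambda<0$** | **$\pi\ge1/3$, or condition (A)** | **All** |

### B. Ablation of the Potential

Two examples at $\pi=q$ show why both kinds of component are needed. Any centred $Z\in[-\alpha,\beta]$ defines an experiment through $p_t=p_q(1+c(t)Z)$.

*Fisher component alone.* Let $Z_1,Z_2$ equal $-\alpha$ with probability $\tau$, and $\alpha\tau/(1-\tau)$ otherwise. Formula (5) gives

$$y-y_1-y_2=(4\beta^2-2)\alpha^4\tau^2+O(\tau^3).$$

This is positive for small $\tau$, so $J(q)$ is not subadditive.

*Kullback components alone.* Let $Z$ equal a small $z>0$ with probability $\tau$, and $-z\tau/(1-\tau)$ otherwise. As $\tau\to0$,

$$\frac{J(t)}{12\tau z^2}\to\frac1{1+c(t)z}=1-c(t)z+O(z^2).$$

Any convex combination of $D_0$ and $D_1$ averages $J$ against a measure with mean at least $1/3$. An edge with $\lambda\in(0,1)$ moves this mean towards $q<1/3$, which increases the average. Contraction by $\lambda^2$ therefore fails.

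## VII. Conclusion

For sparse homophilous graphs with two classes, the Kesten–Stigum threshold is optimal exactly up to the imbalance ratio $2+\sqrt3$, at every degree. The main tool is a subadditivity inequality for binary experiments, which also applies to arbitrary trees.

The heterophilous case is only partly resolved. We do not determine the threshold when $\lambda<0$, $q\le\pi<1/3$ and condition (A) fails. The classifier in Theorem 4 uses exact posteriors, and we make no claim that it is efficient. We also leave open the optimal accuracy above the threshold.

## References

[1] H. Kesten and B. P. Stigum, "Additional limit theorems for indecomposable multidimensional Galton–Watson processes," *Ann. Math. Statist.*, 1966.

[2] E. Abbe and C. Sandon, "Proof of the achievability conjectures for the general stochastic block model," *Comm. Pure Appl. Math.*, 2018.

[3] E. Mossel, J. Neeman and A. Sly, "Reconstruction and estimation in the planted partition model," *Probab. Theory Related Fields*, 2015.

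[4] J. Neeman and P. Netrapalli, "Non-reconstructability in the stochastic block model," preprint, 2014.

[5] F. Caltagirone, M. Lelarge and L. Miolane, "Recovering asymmetric communities in the stochastic block model," *IEEE Trans. Netw. Sci. Eng.*, 2018.

[6] F. Ricci-Tersenghi, G. Semerjian and L. Zdeborová, "Typology of phase transitions in Bayesian inference problems," *Phys. Rev. E*, 2019.

[7] P. Bleher, J. Ruiz and V. Zagrebnov, "On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice," *J. Stat. Phys.*, 1995.

[8] W. Evans, C. Kenyon, Y. Peres and L. Schulman, "Broadcasting on trees and the Ising model," *Ann. Appl. Probab.*, 2000.

[9] E. Mossel, "Reconstruction on trees: beating the second eigenvalue," *Ann. Appl. Probab.*, 2001.

[10] C. Borgs, J. Chayes, E. Mossel and S. Roch, "The Kesten–Stigum reconstruction bound is tight for roughly symmetric binary channels," *FOCS*, 2006.

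[11] W. Liu and N. Ning, "Large degree asymptotics and the reconstruction threshold of the asymmetric binary channels," *J. Stat. Phys.*, 2019.

[12] A. Sly, "Reconstruction for the Potts model," *Ann. Probab.*, 2011.

[13] E. Mossel, A. Sly and Y. Sohn, "Exact phase transitions for stochastic block models and reconstruction on trees," *STOC*, 2023.

[14] OpenAI, "The exact reconstruction threshold for the three-state symmetric channel," preprint, github.com/openai/math, 2026.

[15] M. Formentin and C. Külske, "A symmetric entropy bound on the non-reconstruction regime of Markov chains on Galton–Watson trees," *Electron. Commun. Probab.*, 2009.

[16] T. Nishiyama and I. Sason, "On relations between the relative entropy and χ²-divergence, generalizations and applications," *Entropy*, 2020.

[17] C. Bordenave, M. Lelarge and L. Massoulié, "Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs," *Ann. Probab.*, 2018.

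[18] E. Mossel, A. Sly and Y. Sohn, "Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs," *STOC*, 2025.

[19] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.
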